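# Observer-Based Attitude Control Under Unknown Intermittent Thruster Faults: Order-Optimal Accuracy for Small Uncertainties and the Value of Diagnosis

Claude

*Autonomous unpublished manuscript*

**Abstract**—Attitude control of a rigid spacecraft is studied when the working thrusters need not span three axes at any instant. It is assumed only that, in every time window of length $T$, the thrusters with mean effectiveness at least $\alpha$ span three axes. A static saturated controller is constructed that needs no fault diagnosis and only bounds on the inertia. It gives explicit ultimate bounds on the tracking errors from every initial state, provided that the estimation errors, the disturbance and the reference motion are sufficiently small. The window condition is necessary for ultimate attitude and rate bounds that are linear in the disturbance. For a fixed target, $\alpha\le 1/2$ and sufficiently small uncertainties, the best ultimate pointing error that any deterministic causal controller can guarantee is

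$$\rho_q+T^2\rho_d/\lambda_r+\min\{T\rho_w,\ \rho_q/\alpha\},$$

up to factors depending only on the thruster geometry and the ratio of the inertia bounds. Here $\rho_q$, $\rho_w$, $\rho_d$ and $\lambda_r$ bound the attitude estimation error, the rate estimation error, the disturbance and the inertia. If the faults and the inertia are known, the last term disappears.

## I. Introduction

An attitude controller operates on estimated states, and its actuators may fail. De Ruiter [2], [3] obtained ultimate tracking bounds that hold for whole classes of stand-alone observers. Gui [1] extended this sequential Lyapunov approach to actuator faults, using the control allocation of [4]. His theorem assumes full actuation at every instant, a sufficiently accurate online fault estimate and unlimited torque. The controller of [5] avoids diagnosis but also assumes full actuation at every instant. These results bound the error of particular controllers. They do not say which fault histories can be tolerated, what accuracy is attainable, or how much a diagnosis contributes to it.

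Actuation that is effective only on average has been studied under persistent excitation. Unknown scalar gains are treated in [6] for neutrally stable linear systems and the double integrator. The spacecraft results in [7]–[9] use a known schedule, and magnetic control [10] uses the measured field. Unknown, independent faults raise a further difficulty: a tumbling body may meet each thruster just when its axis is orthogonal to the angular velocity.

This paper answers the three questions in the regime of small uncertainties.

1. One saturated controller, without diagnosis, gives explicit ultimate bounds from every initial state under a window condition on the faults (Theorem 3.1).
2. If a fault history satisfies no such condition, no bounded command keeps the rate error proportional to the disturbance (Theorem 3.2).
3. For a fixed target and $\alpha\le1/2$, the optimal pointing error of deterministic controllers is determined up to constants, with and without knowledge of the faults (Theorem 3.3). Diagnosis can be worth a factor of order $1/\alpha$, and never more. It is worth only a constant factor when the rate estimate is good.

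The proofs use a dissipation estimate that is uniform over all tumbling rates, a gain bound that is independent of $\alpha$, and a fault sequence that repeatedly doubles the angular speed while hidden by the estimation errors.

Section II states the problem and Section III proves the theorems. Examples and conclusions follow in Sections IV and V. Two lemmas are proved in the appendices.

*Notations:* $\|\cdot\|$ is the Euclidean norm, and $\|f\|_a=\limsup_{t\to\infty}\|f(t)\|$. A unit quaternion is $Q=[q_0,q^T]^T$, with $\operatorname{vec}Q=q$, product $\otimes$ and identity $\mathbf 1$. Vectors are identified with pure quaternions. The map $\operatorname{sat}_c$ is the projection onto the ball of radius $c$ about the origin; it is 1-Lipschitz.

## II. Problem Formulation

### A. Equations of Attitude Motion

As in [1], the spacecraft obeys

$$\dot Q=\tfrac12Q\otimes\omega,\qquad J\dot\omega=J\omega\times\omega+DE(t)\tau_u+\tau_d. \tag{1}$$

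The known columns $d_1,\dots,d_m$ of $D$ are unit vectors spanning $\mathbb R^3$. The health matrix $E=\operatorname{diag}(e_1,\dots,e_m)$ is measurable, with $0\le e_i\le1$. The commands satisfy $|\tau_{ui}|\le\bar u$ for a given $\bar u>0$.

For a reference $(Q_d,\omega_d)$ with the same kinematics, let

$$Q_e=Q_d^{-1}\otimes Q,\qquad \bar\omega_d=Q_e^{-1}\otimes\omega_d\otimes Q_e,\qquad \omega_e=\omega-\bar\omega_d.$$

Then

$$\dot Q_e=\tfrac12Q_e\otimes\omega_e,\qquad \|\dot{\bar\omega}_d\|\le\|\omega_e\|\|\omega_d\|+\|\dot\omega_d\|. \tag{2}$$

### B. Observer-Based Fault-Tolerant Control Problem

The controller receives $\hat Q=Q\otimes\tilde Q^{-1}$ and $\hat\omega=\omega+\tilde\omega$. The signals $\tilde Q$, $\tilde\omega$ and $\tau_d$ are measurable and locally bounded. In particular, the estimates may jump.

**Assumption 2.1.** $\|\hat Q-Q\|_a\le\rho_q$, $\|\tilde\omega\|_a\le\rho_w$ and $\|\tau_d\|_a\le\rho_d$.

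**Assumption 2.2.** The eigenvalues of $J=J^T$ lie in a known interval $[\lambda_l,\lambda_r]$ with $\lambda_l>0$.

**Assumption 2.3.** $\|\omega_d\|\le\rho_v$ and $\|\dot\omega_d\|\le\rho_a$ at all times.

A *window* is a subinterval of $[0,\infty)$ of length $T$. Let $\mathcal F(T,\alpha)$ be the set of histories $E$ such that, for every window $W$,

$$\operatorname{span}\Big\{d_i:\ \int_W e_i\,dt\ge\alpha T\Big\}=\mathbb R^3. \tag{3}$$

**Assumption 2.4.** $E\in\mathcal F(T,\alpha)$ for known $T>0$ and $0<\alpha\le1$.

**Remark 2.1.** Condition (3) is a form of persistent excitation. It allows total outages, and the spanning thrusters may change from window to window. For $\alpha\le1/3$, it allows $\operatorname{rank}(DE(t))\le1$ at all times.

The uncertainties are collected in the dimensionless number

$$\Theta=\rho_q+T\rho_w+T^2(\rho_d/\lambda_r+\rho_a+\rho_v^2).$$

## III. Main Results

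### A. Control Law Design with Estimated States

Let $\sigma\in(0,1]$ be the smallest nonzero distance from a column of $D$ to a subspace spanned by other columns. Set

$$\chi=\lambda_r/\lambda_l,\qquad \Gamma=25\chi^3\sigma^{-4},$$

and choose the gains

$$K=\frac{\lambda_r}{\alpha T},\quad k=\frac1{4\Gamma T},\quad M=\min\Big\{k,\frac{\bar u}{2K}\Big\},\quad r=\frac M\Gamma,\quad v=\frac r{8\Gamma}.$$

Compute $\hat Q_e$ and $\hat\omega_e$ from the estimates in the same way as $Q_e$ and $\omega_e$. The controller is

$$\tau_u=-D^T\operatorname{sat}_{\bar u}(K\hat s),\qquad \hat s=\hat\omega_e+\zeta\operatorname{sat}_v(k\hat q_e), \tag{4}$$

where $\zeta=\min\{1,\max\{0,\,2-\|\hat\omega\|/r\}\}$.

This law is continuous and respects the torque limit. Allocation through $D^T$, used earlier in [5], requires no fault estimate. The factor $\zeta$ removes the attitude feedback during a tumble.

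### B. Stability Analysis

**Theorem 3.1.** *There is $\Theta_*>0$, depending only on $D,\lambda_l,\lambda_r,T,\alpha$ and $\bar u$, with the following property. If Assumptions 2.1–2.4 hold along a solution of (1), (4), and $\Theta\le\Theta_*$, then, whatever the initial state,*

$$\|q_e\|_a\le8\Gamma^2\Theta,\qquad \|\omega_e\|_a\le4\Gamma\Theta/T,\qquad \|\hat s\|_a\le3\Gamma\Theta/T. \tag{5}$$

The proof uses two lemmas, both under Assumptions 2.2 and 2.4.

**Lemma 3.1.** *If $J\dot s=-KDED^T(s+n)+\lambda_rp$ on $[t_0,t]$, then*

$$\|s(t)\|\le\sqrt\chi\,\|s(t_0)\|+\Gamma\Big(\sup_{[t_0,t]}\|n\|+T\sup_{[t_0,t]}\|p\|\Big).$$

*If the equation holds on $[t_0,\infty)$, then $\|s\|_a\le\Gamma(\|n\|_a+T\|p\|_a)$.*

**Lemma 3.2.** *There is $\eta>0$, depending only on $D,\lambda_l,\lambda_r,T,\alpha$ and $r$, with the following property. If $J\dot\omega=J\omega\times\omega+\tau$ and $\|\omega\|\ge r$ on a window $W$, and $\int_W\|\tau\|\,dt\le\eta$, then*

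$$A_W:=\int_W\sum_i e_i\frac{(d_i^T\omega)^2}{\|\omega\|^2}\,dt\ \ge\ \eta.$$

*Proof of Theorem 3.1.* The total torque is locally bounded and the gyroscopic term does no work, so there is no finite escape time. Put

$$\eta_1=\min\Big\{\eta,\frac{\eta^2}{4mT\bar u^2}\Big\},\qquad \delta=\frac1T\min\Big\{\frac\eta2,\frac{Kr\eta_1}{\sqrt\chi}\Big\}.$$

Choose $\Theta_*$ so small that $\Theta\le\Theta_*$ implies

$$\Theta<\frac{Tv}{2\Gamma},\qquad \rho_v\le\frac v2, \tag{6}$$

$$mK(\rho_w+\rho_v)+\rho_d<\delta. \tag{7}$$

*Step 1) Detumbling.* Suppose that $\|\omega(t)\|\ge3r$ for all large $t$. Since $\rho_w<r$, eventually $\zeta=0$, and hence $\|\hat s-\omega\|_a\le\rho_w+\rho_v$. By (7), the total torque eventually has the form

$$\tau=-gDED^T\frac{\omega}{\|\omega\|}+\tau',\qquad \|\tau'\|\le\delta,$$

where $g=\min\{\bar u,K\|\omega\|\}\in[3Kr,\bar u]$.

On a late window, the Cauchy–Schwarz inequality gives

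$$\int_W\|\tau\|\,dt\le\bar u\sqrt{mTA_W}+\delta T.$$

If $A_W<\eta_1$, the right side is at most $\eta$, and Lemma 3.2 gives a contradiction. Thus $A_W\ge\eta_1$.

The quantity $\Omega=(\omega^TJ\omega)^{1/2}$ satisfies $\dot\Omega=\omega^T\tau/\Omega$. Its change over every late window is therefore at most

$$-\frac{3Kr\eta_1}{\sqrt{\lambda_r}}+\frac{\delta T}{\sqrt{\lambda_l}}\le-\frac{2Kr\eta_1}{\sqrt{\lambda_r}}.$$

This contradicts $\Omega\ge0$. Hence $\|\omega(t_0)\|<3r$ at arbitrarily late times $t_0$.

*Step 2) Capture.* Let $n=\hat s-\omega$. By (6),

$$\|n\|_a+T\rho_d/\lambda_r\le\Theta/T+\rho_v+v<2v.$$

Take $t_0$ from Step 1 so late that $\sup\|n\|+T\sup\|\tau_d\|/\lambda_r\le2v$ on $[t_0,\infty)$.

While $\|\omega\|\le M$, we have $K\|\hat s\|\le2KM\le\bar u$, so the torque is unsaturated. Lemma 3.1 then applies with $s=\omega$ and $\lambda_rp=J\omega\times\omega+\tau_d$. Since $\Gamma TM\le1/4$, it gives

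$$\|\omega(t)\|\le3\sqrt\chi\,r+2\Gamma v+\Gamma TM^2\le\frac{3M}{25}+\frac r4+\frac M4<M.$$

Thus $\|\omega\|<M$ on $[t_0,\infty)$. The second part of the lemma gives $\|\omega\|_a\le r/4+\|\omega\|_a/4$, so $\|\omega\|_a\le r/3$. Consequently, $\zeta=1$ eventually.

*Step 3) Sequential Analysis.* Now set $s=\omega_e+\operatorname{sat}_v(kq_e)$ and $n=\hat s-s$. Then

$$\|n\|_a\le\rho_w+(2\rho_v+k)\rho_q\le\rho_w+\rho_q/T.$$

By (1) and (2), $s$ eventually satisfies the equation of Lemma 3.1 with

$$\|p\|\le\|\omega\|^2+\|\tau_d\|/\lambda_r+\rho_a+(\rho_v+k/2)\|\omega_e\|.$$

Use $\|\omega\|\le\|\omega_e\|+\rho_v$ and $\|\omega_e\|_a+3\rho_v\le r/3+2v\le k/2$. The lemma yields $\|s\|_a\le\Gamma\Theta/T+\|\omega_e\|_a/4$. By the definition of $s$,

$$\|s\|_a\le\frac{4\Gamma\Theta}{3T}+\frac13\|\operatorname{sat}_v(kq_e)\|_a. \tag{8}$$

Next we adapt the kinematic lemma of [2]. Equation (2) gives

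$$\dot q_{e0}\ge\tfrac12\|q_e\|\big(\min\{k\|q_e\|,v\}-\|s\|\big).$$

Suppose that $\|s\|_a<c<v$. At late times, $\dot q_{e0}$ has a positive lower bound on the band $\|q_e\|\ge c/k$. The solution can then pass through this band at most once, and does so in finite time. Therefore

$$\|s\|_a<v\quad\Longrightarrow\quad k\|q_e\|_a\le\|s\|_a. \tag{9}$$

Define $\bar s_0=v$ and $\bar s_j=4\Gamma\Theta/(3T)+\bar s_{j-1}/3$. By (6), this sequence decreases strictly to $2\Gamma\Theta/T$. Applying (8) and (9) alternately gives $k\|q_e\|_a\le\|s\|_a\le\bar s_j$ for every $j\ge1$. Letting $j\to\infty$ proves (5). ∎

The constants in (5) do not depend on $\alpha$ or $\bar u$. For a fixed target and a vanishing disturbance, the theorem gives $q_e\to0$ and $\omega\to0$ from every initial state with any convergent observer.

**Remark 3.1.** Some smallness condition is unavoidable. If $J$ is spherical and $E=\alpha I_m$, a constant disturbance larger than $m\alpha\bar u$ causes unbounded spin. Only (7) involves a nonexplicit constant, and it is used only in Step 1. As in [1], the bounds are ultimate bounds: no uniform settling time is asserted, and unwinding is not excluded.

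The window condition cannot be weakened, even for a known fault history.

**Theorem 3.2.** *Let Assumption 2.2 hold, and suppose that $E$ belongs to no class $\mathcal F(T,\alpha)$. Then there is a unit vector $x$ such that, for every $\rho_d>0$ and every command with $|\tau_{ui}|\le\bar u$, the constant disturbance $\tau_d=\rho_dx$ gives*

$$\|\omega\|_a\ge\sqrt{\rho_d/\lambda_r}.$$

*Proof.* For each integer $j\ge1$, $E\notin\mathcal F(2j,1/(2j))$. So there is an interval of length $2j$ on which the columns with $\int e_i\ge1$ lie in a plane. There are finitely many sets of columns, so along a subsequence one unit normal $x$ serves for all these intervals.

The second half of the $j$th interval has length $j$ and lies in $[j,\infty)$. On it, $|\int x^TDE\tau_u\,dt|\le m\bar u$. Suppose that $\|\omega\|_a<\infty$. Integrate the $x$-component of the dynamics in (1) over this half, divide by $j$, and let $j\to\infty$. This gives $\rho_d\le\lambda_r\|\omega\|_a^2$. ∎

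Consider a fixed target and exact estimates. By Theorems 3.1 and 3.2, a fault history admits a bounded controller with $\|q_e\|_a+\|\omega\|_a=O(\rho_d)$ as $\rho_d\to0$ **if and only if** it belongs to some $\mathcal F(T,\alpha)$.

### C. Optimal Performance Bounds

Let $Q_d=\mathbf 1$ and $\rho_v=\rho_a=0$. Two classes of controllers are compared.

- A *blind* controller is a deterministic causal map from $(\hat Q,\hat\omega)$ to admissible commands. It may depend on $D$, $\bar u$ and all constants in the assumptions.
- An *informed* controller may also depend on $J$ and on the entire history $E$, including its future.

We require only that closed-loop solutions exist and that, for all data satisfying the assumptions, every solution on a bounded interval can be continued to $[0,\infty)$.

The guaranteed error of a controller is the supremum of $\|q\|_a$ over all solutions, initial states and data satisfying the assumptions. Let $\mathcal E_B$ and $\mathcal E_I$ be its infima over blind and informed controllers. Define

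$$\Theta_I=\rho_q+T^2\rho_d/\lambda_r,\qquad \Theta_B=\Theta_I+\min\{T\rho_w,\ \rho_q/\alpha\}.$$

**Theorem 3.3.** *Let the target be fixed, $0<\alpha\le1/2$ and $\Theta\le\Theta_*/3$. Then*

$$\frac{\Theta_I}{42}\le\mathcal E_I\le88\chi\Gamma^2\,\Theta_I,\qquad \frac{\Theta_B}{2^{12}}\le\mathcal E_B\le384\,m\chi\Gamma^3\,\Theta_B.$$

*The lower bounds also hold without the torque limit and with a known spherical inertia. The informed upper bound uses only past values of $E$.*

*Proof.* By (6) and the choice of gains, $\Theta_*\le1/(64\Gamma^4)$.

*Step 1) Upper Bounds.* If $\rho_w=0$, Theorem 3.1 suffices. Otherwise we refine the rate estimate by a finite difference. For $0<h\le T$, $\iota\in\{0,1\}$ and $t\ge h$, let

$$\omega_f(t)=\frac2h\operatorname{vec}\big(\hat Q^{-1}(t-h)\otimes\hat Q(t)\big)+\iota\int_{t-h}^t\frac{t'-t+h}{h}\,J^{-1}DE\tau_u\,dt',$$

and let $\omega_f=\hat\omega$ for $t<h$. In (4), replace $\hat\omega$ by

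$$\hat\omega'=\hat\omega+\operatorname{sat}_{2\rho_w}(\omega_f-\hat\omega).$$

The resulting controller is blind when $\iota=0$. Its closed loop is well posed because the delayed and integral terms enter through Lipschitz maps.

The estimate $\hat\omega'$ is the projection of $\omega_f$ onto a ball that eventually contains $\omega$. Along any solution, therefore,

$$\rho':=\|\hat\omega'-\omega\|_a\le\min\{3\rho_w,\ \|\omega_f-\omega\|_a\}.$$

Thus (5) holds for that solution with $\Theta$ replaced by $\Theta'=\Theta_I+T\rho'\le3\Theta\le\Theta_*$.

We now estimate $\omega_f-\omega$. Asymptotically, replacing $\hat Q$ by $Q$ changes the finite difference by at most $4\rho_q/h$. By the kinematics, the exact finite difference is within $h\sup\|\omega\|^2/4$ of the mean of $\omega$ on $[t-h,t]$. Also,

$$\omega(t)-\frac1h\int_{t-h}^t\omega\,dt'=\int_{t-h}^t\frac{t'-t+h}{h}\,\dot\omega\,dt'.$$

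Substituting (1) gives

$$\rho'\le\frac{4\rho_q}{h}+h\chi\|\omega\|_a^2+\frac{h\chi\rho_d}{2\lambda_r}+(1-\iota)\frac{hm\chi}{2\alpha T}\|\hat s\|_a. \tag{10}$$

Take $h=T$ when $\iota=1$, and $h=\alpha T/(6m\chi\Gamma)$ when $\iota=0$. Multiply (10) by $T$ and use (5). The second term is at most $16\chi\Gamma^2\Theta'^2\le\Theta'/4$, and the last is at most $\Theta'/4$. Hence

$$\Theta'\le3\chi\Theta_I+8T\rho_q/h.$$

Together with $\|q\|_a\le8\Gamma^2\Theta'$, this proves the informed upper bound. It also proves the blind upper bound when $\rho_q/\alpha\le T\rho_w$. In the remaining case $\Theta_B=\Theta$, and the unmodified law (4) suffices.

*Step 2) Lower Bounds for Both Classes.* Take $J=\lambda_rI_3$ and $E=e(t)I_m$, so that

$$\lambda_r\dot\omega=eD\tau_u+\tau_d. \tag{11}$$

Three elementary facts will be used.

- (a) Two attitudes that start together satisfy $\|Q_1-Q_2\|\le\frac12\int\|\omega_1-\omega_2\|\,dt$. This follows by differentiating $Q_1\otimes Q_2^{-1}$.
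- (b) A rotation through $\vartheta\le\pi$ about a fixed axis displaces $Q$ by $2\sin(\vartheta/4)\ge0.4\,\vartheta$.
- (c) For $0<X<1$, the set $\|q\|<X$ consists of two caps, and points of the same cap are less than $2X$ apart. Hence $\|q\|_a\ge X$ if $\|Q(t)-Q(t')\|\ge2X$ for arbitrarily late pairs $t,t'$.

First let $Q$ be a solution with $e=1$ and exact estimates. Take a constant unit quaternion $P$ with $\|P-\mathbf 1\|=\rho_q$. Then $P\otimes Q$ is also a solution, with the same estimates and admissible estimation errors. The two solutions remain exactly $\rho_q$ apart. They cannot both satisfy $\|q\|_a<\rho_q/2$, since they would eventually be too close in the same cap or too far apart in opposite caps. So the guaranteed error is at least $\rho_q/2$.

Next let $e=0$ on each interval $[jT,jT+T/2]$ and $e=1$ elsewhere. This history is in $\mathcal F(T,\alpha)$. During each outage apply a disturbance of norm $\rho_d$ along $\omega(jT)$, or in any fixed direction if $\omega(jT)=0$. The body turns about a fixed axis through at least $T^2\rho_d/(8\lambda_r)$. By (b) and (c), the guaranteed error is at least $T^2\rho_d/(40\lambda_r)$.

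These two bounds give $\mathcal E_B\ge\mathcal E_I\ge\Theta_I/42$.

*Step 3) Lower Bound Without Diagnosis.* It remains to show that

$$\mathcal E_B\ge X:=2^{-11}\min\{T\rho_w,\ \rho_q/\alpha\},$$

since then $\Theta_B\le(42+2^{11})\mathcal E_B$. For $\alpha>1/32$ this follows from $\mathcal E_B\ge\rho_q/2$. Assume that $\alpha\le1/32$ and $X>0$, and put $N=\lfloor1/(32\alpha)\rfloor\ge1/(64\alpha)$.

Fix a blind controller. A continuation of a solution is called *nominal* if $e=2\alpha$, $\tau_d=0$ and the estimates are exact. To *replay* it means to change $e$ or $\tau_d$ while supplying the nominal estimates to the controller. The commands are then unchanged. A replay is thus a closed-loop solution whose estimation errors are its deviations from the nominal motion.

We build one solution in rounds $j=1,2,\dots$, each containing a displacement of at least $2X$.

*Start of a round.* Continue nominally for time $T$, and then up to a time at which $\omega\ne0$. If the nominal motion instead stays at rest, replay it with a constant disturbance of norm $1/j$. Do so for a time short enough that the estimation errors stay below $\rho_q$ and $\rho_w$. In either case we reach a time $t_0$ with $w=\|\omega(t_0)\|>0$.

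*Fast case: $w>\rho_w/4$.* Set $e=0$ and $\tau_d=0$ for time $T/2$, with exact estimates. The body turns uniformly through more than $T\rho_w/8\ge5X$. By (b), a displacement of $2X$ occurs, and the round ends.

*Slow case: $w\le\rho_w/4$.* Examine a nominal continuation on $[t_0,\,t_0+16X/w]$.

Suppose first that $\|\omega(t)-\omega(t_0)\|\le w/2$ throughout. By (a) and (b), comparison with uniform rotation gives a displacement of at least $6.4X-4X\ge2X$. Follow this continuation and end the round.

Otherwise, let $t_1$ be the first time at which $\|\omega(t_1)-\omega(t_0)\|=w/2$. Divide $[t_0,t_1]$ into $N$ equal parts. On one part $[a,b]$,

$$\|\omega(b)-\omega(a)\|\ge\frac{w}{2N}\ge16\alpha w.$$

Follow the nominal motion until $a$, and then replay it with $e=1$. By (11), the resulting angular velocity $\omega^*$ satisfies

$$\omega^*(t)-\omega(t)=\Big(\frac1{2\alpha}-1\Big)\big(\omega(t)-\omega(a)\big).$$

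The norm of this difference reaches $4w$ by time $b$. Stop when it first does so.

During the replay, the rate estimation error is at most $4w\le\rho_w$. By (a), the attitude estimation error is at most

$$\frac12\cdot4w\cdot\frac{16X}{wN}=\frac{32X}{N}\le2^{11}\alpha X\le\rho_q.$$

The new speed is at least $4w-3w/2>2w$. Repeat the case distinction from this time. Since the speed more than doubles at each repetition, the round ends after finitely many of them.

Every round lasts at least $T$, so the construction defines a solution on $[0,\infty)$. Its estimation errors are admissible, and $\|\tau_d\|_a=0$. We have $e\ge2\alpha$ except on outages of length $T/2$, which are separated by at least $T$. Hence $E\in\mathcal F(T,\alpha)$. By (c), $\|q\|_a\ge X$. ∎

## IV. Examples

Consider the layout of [1], with three coordinate axes and $d_4=[1,1,1]^T/\sqrt3$. Here $\sigma=1/\sqrt3$ and $\Gamma=225\chi^3$. Let one thruster pair fail permanently. Let the other three work periodically, one at a time, each for a time $\alpha T$ per period $T$, with $\alpha\le1/3$. Any three columns are independent, so (3) holds. The spacecraft never has more than one torque axis, yet Theorem 3.1 applies without knowledge of the failed pair or the firing order.

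The table evaluates Theorem 3.3, under its hypotheses, when $T^2\rho_d/\lambda_r\le\rho_q$ and $\rho_q>0$. Entries are exact up to factors depending on $D$ and $\chi$.

| Rate estimate | $\mathcal E_B$ | $\mathcal E_I$ | Gain from being informed |
|---|---|---|---|
| $T\rho_w\le\rho_q$ | $\rho_q$ | $\rho_q$ | $1$ |
| $\rho_q\le T\rho_w\le\rho_q/\alpha$ | $T\rho_w$ | $\rho_q$ | $T\rho_w/\rho_q$ |
| $T\rho_w\ge\rho_q/\alpha$ | $\rho_q/\alpha$ | $\rho_q$ | $1/\alpha$ |

The gap persists when $\lambda_l=\lambda_r$, so it is caused by the unknown faults. The numerical constants and the threshold $\Theta_*$ are very conservative. They establish the scaling laws and are not proposed as flight values.

## V. Conclusion

For small uncertainties, observer-based fault-tolerant attitude control requires neither instantaneous full actuation nor fault diagnosis. Spanning three axes over each time window is sufficient from every initial state, and it is necessary for attitude and rate bounds that are linear in the disturbance. For a fixed target and $\alpha\le1/2$, the optimal pointing error of deterministic controllers was determined up to constants. An accurate rate estimate can replace knowledge of the faults and the inertia. With neither, the attitude estimation error can be amplified by a factor of order $1/\alpha$.

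## Appendix A: Proof of Lemma 3.1

General persistent-excitation estimates deteriorate with the square of the upper excitation bound [11], which here is of order $1/\alpha$. The proof avoids this loss because there are only finitely many torque axes. Its first two steps are continuous-time versions of known facts about projections: boundedness of orbits [12], [13] and finiteness of path length [14].

Put

$$x=J^{1/2}s,\qquad b_i=\frac{J^{-1/2}d_i}{\|J^{-1/2}d_i\|},\qquad a_i=Ke_i\|J^{-1/2}d_i\|^2\ge\frac{e_i}{\alpha T}.$$

Then

$$\dot x=-\sum_ia_ib_ib_i^T(x+J^{1/2}n)+\lambda_rJ^{-1/2}p.$$

Every nonzero distance from a $b_i$ to a span of others is at least $\varsigma=\sigma/\sqrt\chi\le1$.

*Step 1) A Bound for Arbitrary Gains.* Suppose that

$$\dot z=-\sum_ia_ib_i(b_i^Tz+n_i),\qquad z(t_0)=0,\qquad |n_i|\le1.$$

We claim that $\|z\|\le4\varsigma^{-3}$.

Let $L$ range over all intersections of the planes $b_i^\perp$, including $\mathbb R^3$ and $\{0\}$. Let $P_L$ be the orthogonal projection onto $L$, and define

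$$V(z)=\max_L\big(\|P_Lz\|^2+\kappa_{\dim L}\big),$$

$$(\kappa_3,\kappa_2,\kappa_1,\kappa_0)=(0,\ \varsigma^{-2},\ 5\varsigma^{-4},\ 16\varsigma^{-6}).$$

These weights satisfy $\varsigma^2(\kappa_{j-1}-\kappa_j)\ge(1+\sqrt{\kappa_j})^2$ for $j=1,2,3$.

Let $L$ attain the maximum, with $\dim L=j$. Comparison with $\mathbb R^3$ gives $\|z-P_Lz\|^2\le\kappa_j$. If $P_Lb_i\ne0$, then $\|P_Lb_i\|\ge\varsigma$, and comparison with $L'=L\cap b_i^\perp$ gives

$$(b_i^TP_Lz)^2=\|P_Lb_i\|^2\big(\|P_Lz\|^2-\|P_{L'}z\|^2\big)\ge(1+\sqrt{\kappa_j})^2.$$

Hence $(b_i^TP_Lz)(b_i^Tz+n_i)\ge0$ for every $i$. Almost everywhere,

$$\dot V=-2\sum_ia_i(b_i^TP_Lz)(b_i^Tz+n_i)\le0.$$

Thus $\|z\|^2\le V(z)\le V(0)=\kappa_0$, as claimed.

*Step 2) The Adjoint Equation.* Let $\dot y=\sum_ia_ib_ib_i^Ty$ on $[t_0,t]$, with $\|y(t)\|=1$. The norm of $y$ is nondecreasing. Write $\ell(W)=\int_W\sum_ia_i|b_i^Ty|\,dt'$. Taking $n_i=-\operatorname{sign}(b_i^Ty)$ in Step 1 gives

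$$\ell([t_0,t])=y(t)^Tz(t)\le4\varsigma^{-3}.$$

Consider a window $W\subset[t_0,t]$ with right endpoint $t_W$. By (3), three independent $b_i$ have $\int_Wa_i\ge1$. Their dual basis vectors have norm at most $1/\varsigma$, so one of these $b_i$ satisfies $|b_i^Ty(t_W)|\ge\varsigma\|y(t_W)\|/3$. Since $y$ moves by at most $\ell(W)$ on $W$,

$$\ell(W)\ge\varsigma\|y(t_W)\|/3-\ell(W).$$

Therefore $\int_W\|y\|\,dt'\le6T\ell(W)/\varsigma$. Summing over consecutive windows and one shorter remainder gives

$$\int_{t_0}^t\|y\|\,dt'\le25T\varsigma^{-4},\qquad \|y(t_0)\|\le\min\Big\{1,\frac{25T\varsigma^{-4}}{t-t_0}\Big\}.$$

*Step 3) The Forced Equation.* Choose $y(t)$ along $x(t)$ and integrate the derivative of $y^Tx$. This gives

$$\|s(t)\|\le\sqrt\chi\,\|y(t_0)\|\|s(t_0)\|+4\sqrt\chi\,\varsigma^{-3}\sup\|n\|+25\chi\varsigma^{-4}T\sup\|p\|.$$

Since $4\sqrt\chi\,\varsigma^{-3}\le25\chi\varsigma^{-4}=\Gamma$, the first assertion follows. For the second, let $t\to\infty$ and then $t_0\to\infty$. ∎

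## Appendix B: Proof of Lemma 3.2

Compactness and analyticity are used as in [6]. A rescaling handles unbounded speeds and nearly axisymmetric bodies.

Suppose that the lemma fails. Then there is a sequence of inertias, histories and solutions, shifted to $W=[0,T]$, with $\|\omega\|\ge r$, $\int\|\tau\|\to0$ and $A_W\to0$. We omit the sequence index and pass to subsequences freely.

*Step 1) Rescaling.* In principal axes, put $x=J^{1/2}\omega/\Omega_0$, where $\Omega_0=\|J^{1/2}\omega(0)\|\ge r\sqrt{\lambda_l}$. Then

$$\dot x_1=c_1x_2x_3+p_1,\qquad \dot x_2=c_2x_3x_1+p_2,\qquad \dot x_3=c_3x_1x_2+p_3.$$

Here $c_1=\Omega_0(J_2-J_3)/\sqrt{\det J}$, with $c_2,c_3$ defined cyclically, and $p=J^{-1/2}\tau/\Omega_0$. Thus

$$c_1+c_2+c_3=0,\qquad \big(1+\max_j|c_j|\big)\int_0^T\|p\|\,dt\to0.$$

In particular, $\|x\|\to1$ uniformly.

Relabel the coordinates so that $|c_3|\le|c_1|\le|c_2|$. Then $c_2=-\beta c_1$ and $c_3=(\beta-1)c_1$ for some $\beta\in[1,2]$. Define

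$$\nu=\max\{1,\sqrt{c_1c_3},|c_1x_3(0)|\},\qquad z=\frac{c_1x_3}{\nu},\qquad \gamma=\frac{c_1c_3}{\nu^2}\in[0,1].$$

The vector $\xi=(x_1,x_2,z)$ satisfies

$$\dot\xi=\nu F(\xi)+p',\qquad F(\xi)=(zx_2,\ -\beta zx_1,\ \gamma x_1x_2), \tag{12}$$

with $\int\|p'\|\to0$. The field $F$ conserves

$$H_1=\beta x_1^2+x_2^2,\qquad H_2=\beta z^2+\gamma x_2^2.$$

Since $H_1+H_2\ge\|\xi\|^2$ and $|z(0)|\le1$, the functions $\xi$ are uniformly bounded. We may assume that $\beta$ and $\gamma$ converge, and that $H_1,H_2$ converge uniformly to constants $h_1,h_2$.

*Step 2) The Limit Measure.* We may also assume that three fixed independent columns satisfy $\int e_i\ge\alpha T$. The corresponding vectors $J^{-1/2}d_i$, written in the present coordinates, converge to a basis $b_1,b_2,b_3$.

From $A_W\to0$ we obtain $\int e_i(b_i^Tx)^2dt\to0$. Since $e_i\le1$, for each $\epsilon>0$ the set of times with $|b_i^Tx|\le\epsilon$ has measure at least $\alpha T-o(1)$.

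Let $\mu$ be a weak limit of the distributions of $(x(t),z(t))$, with $t$ uniform on $[0,T]$. Then $\|x\|=1$ on its support, and

$$\mu\{b_i^Tx=0\}\ge\alpha,\qquad i=1,2,3. \tag{13}$$

*Step 3) Bounded $\nu$.* In this case $|c_3|\le\nu$ is bounded too. By (12), the equation for $x_3$ and Gronwall's inequality, $(x,z)$ converges uniformly to a solution of a polynomial differential equation. This solution is analytic in time. By (13), each $b_i^Tx$ vanishes on a set of positive measure, and hence identically. This contradicts $\|x\|=1$.

*Step 4) Unbounded $\nu$.* Now let $\nu\to\infty$. Then $\max\{\gamma,z(0)^2\}=1$, so in the limit $(\gamma,h_2)\ne(0,0)$. Also $x_3=\theta z$, where $\theta=\nu/c_1\in[-1,1]$ may be assumed to converge. We can therefore regard $\mu$ as a measure in $\xi$, with $x$ a linear function of $\xi$.

For a smooth function $f$, integrate the derivative of $f(\xi)$ along (12) and divide by $\nu T$. In the limit, $\int\nabla f\cdot F\,d\mu=0$. Thus $\mu$ is invariant under the complete analytic flow of the limiting field $F$. It is supported on $\{H_1=h_1,\ H_2=h_2\}$.

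The recurrent points of this level set form $\mathcal O\cup(-\mathcal O)$ for a single orbit $\mathcal O$, as the following three cases show.

- If $h_2>\gamma h_1$, then $z\ne0$. The level set consists of two opposite graphs over the ellipse $H_1=h_1$. Each is a periodic orbit or a point.
- If $h_2<\gamma h_1$, then $x_1\ne0$. The level set consists of two opposite graphs over the ellipse $H_2=h_2$. Each is again a periodic orbit or a point.
- If $h_2=\gamma h_1$, then $\gamma>0$ and $z^2=\gamma x_1^2$. Except at the equilibria $(0,\pm\sqrt{h_1},0)$, the coordinate $x_2$ is strictly monotone along orbits. Only these equilibria are recurrent.

Fix $i$. By (13), invariance and Fubini's theorem, a set of points of positive $\mu$-measure have orbits that spend positive time in $\{b_i^Tx=0\}$. By analyticity, these orbits lie entirely in that set. By the Poincaré recurrence theorem, one of them is recurrent. Hence $b_i^Tx=0$ on $\mathcal O\cup(-\mathcal O)$.

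This holds for all three $i$, and $\mu$-almost every point is recurrent. Therefore $x=0$ almost everywhere, which contradicts $\|x\|=1$. ∎
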